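\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{trace}
\newcommand{\sm}{\mathbb{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Lyapunov Stability Theorem for Linear Symmetric Matrix-Valued Impulsive Systems with Bounded Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The second-order moments of many linear stochastic systems obey impulsive equations on the cone of positive semidefinite matrices. For bounded coefficients and impulse times without finite accumulation point, Briat characterized their uniform exponential decay, in both time and number of impulses, by differential-difference Lyapunov equations and inequalities. The longest part of his proof is an estimate showing that the Lyapunov matrix stays away from singularity. We give a self-contained proof of the whole theorem in which this estimate is not needed. A small multiple of the identity is split off before the Lyapunov equation is solved, so that the remainder only has to be positive semidefinite. For the same class of systems, the argument also yields the impulsive Datko criterion and, when the jumps or the flow do not increase the trace, the inequality conditions for persistent flowing or persistent jumping, respectively.
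\end{abstract}

\section{Introduction}

Linear dynamics on the cone of positive semidefinite matrices provide a common language for the mean-square analysis of diffusions, Markov jump systems, switched systems and sampled-data systems. This viewpoint is developed by Briat in \cite{Briat:21}. The main stability result there, Theorem 5.2, concerns time-varying impulsive systems and unifies the continuous-time and discrete-time cases, for which see also \cite{Dragan:13,Dragan:10}. It asserts that such a system is uniformly exponentially stable with a hybrid rate exactly when it has a strict Lyapunov function $\tr(P(t)X)$ with $\alpha_1I\preceq P(t)\preceq\alpha_2I$ and $\alpha_1>0$.

Sufficiency is a routine calculation. For necessity, one accumulates a positive cost along the future of a trajectory, following the classical construction in \cite{Kalman:60}. The upper bound on $P$ then comes directly from stability. The lower bound is the delicate point, because the jump maps may be singular and the impulses arbitrarily close to each other. In \cite{Briat:21}, it is obtained by assuming that the weight in the cost has a bounded derivative, deriving a reverse differential inequality for the cost, integrating it over each flow interval, summing the infinitely many resulting inequalities, and absorbing the boundary terms produced by the jumps. A similar argument is used for linear positive systems in \cite{Briat:20}. The more recent converse theorems in \cite{BFP:26} and \cite[Theorem 3.1]{Briat:26} allow infinite-dimensional states and unbounded generators, and rest on an impulsive version of Datko's lemma \cite{Datko:72}. In that generality the solution of a Lyapunov equation need not be bounded from below, so the lower bound remains a separate matter.

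The purpose of this note is to prove the theorem of \cite{Briat:21} with no lower estimate along trajectories and no Datko lemma. We look for the solution in the form
\begin{equation}\label{eq:shift}
  P(t)=\eps I+W(t).
\end{equation}
Since the coefficients are bounded, $W$ must solve the same equation as $P$ with weights modified by $O(\eps)$. For small $\eps$ these weights are still positive semidefinite, hence so is the accumulated cost $W$. The inequality $P\succeq\eps I$ therefore holds by construction.

The sufficiency calculation and the form of the accumulated cost are those of \cite{Briat:21}. Splitting off a small multiple of the squared norm is also a known device: it is how lower bounds for complete-type functionals of delay systems are obtained in \cite{Kharitonov:03,Kharitonov:13}. Our contribution is the observation that, when it is used as a change of unknown, this device treats the flow and the jumps together and replaces both the lower-bound argument and, for the present class of systems, the Datko lemma. Only elementary linear algebra and the basic theory of linear differential equations are assumed.

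\medskip
\noindent\textbf{Outline.} Section \ref{sec:prelim} collects the facts we need about the semidefinite cone. The theorem is stated and proved in Section \ref{sec:imp}, where some by-products of the proof are also recorded.

\medskip
\noindent\textbf{Notations.} We write $\sm^n$ for the space of real symmetric $n\times n$ matrices and $\preceq$ for its semidefinite order. The adjoint of a linear map $\mathcal{A}$ on $\sm^n$ for the inner product $\langle P,X\rangle=\tr(PX)$ is $\mathcal{A}^*$. The right limit of $f$ at $t$ is $f(t^+)$, and $e_1,\ldots,e_n$ are the coordinate vectors.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
A linear map $\mathcal{A}$ on $\sm^n$ is \textbf{positive} if $\mathcal{A}(X)\succeq0$ whenever $X\succeq0$. An $\sm^n$-valued function or sequence $F$ is \textbf{coercive} if $F(\cdot)\succeq aI$ for some constant $a>0$.
\end{definition}

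\begin{proposition}\label{prop:dual}
A matrix $P\in\sm^n$ satisfies $P\succeq0$ if and only if $\langle P,X\rangle\ge0$ for all $X\succeq0$.
\end{proposition}
\begin{proof}
Every $X\succeq0$ is a sum of matrices $xx^\T$, and $\langle P,xx^\T\rangle=x^\T Px$.
\end{proof}

Two consequences will be used freely. First, $P\preceq bI$ if and only if $\langle P,X\rangle\le b\tr X$ for all $X\succeq0$, and likewise for lower bounds. Second, the adjoint of a positive map is positive, and hence preserves the order.

\section{Linear Matrix-Valued Symmetric Impulsive Systems}\label{sec:imp}

We first describe the systems and check that they preserve the cone. The main result is Theorem \ref{th:main}. Sections \ref{sec:relaxed} and \ref{sec:app} are not needed for its proof.

\subsection{Preliminaries}

The object of study is the system
\begin{equation}\label{eq:sys}
\begin{aligned}
  \dot X(t)&=\C_t(X(t)),\quad t\ne t_k, &\qquad \C_t(X)&:=A_0(t)X+XA_0(t)^\T+\sum_{i=1}^NA_i(t)XA_i(t)^\T+\mu(t)X,\\
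  X(t_k^+)&=\D_k(X(t_k)), & \D_k(X)&:=\sum_{i=0}^NJ_i(k)XJ_i(k)^\T.
\end{aligned}
\end{equation}
The following assumptions of \cite{Briat:21} are in force throughout. The functions $A_i:[0,\infty)\to\mathbb{R}^{n\times n}$ and $\mu:[0,\infty)\to\mathbb{R}$ are bounded and piecewise continuous, the sequences $J_i(k)\in\mathbb{R}^{n\times n}$ are bounded, and the impulse times $0\le t_1<t_2<\cdots$ tend to infinity. We also allow finitely many impulses, or none. No dwell-time condition is imposed.

A function is called \emph{piecewise differentiable} if it is continuous away from the $t_k$, is left-continuous with a right limit at each $t_k$, and is differentiable outside a locally finite set. All differential equations and inequalities are required to hold outside such a set. The solutions of \eqref{eq:sys} are piecewise differentiable and are given by $X(t)=S(t,s)X(s)$, where the linear maps $S(t,s)$ on $\sm^n$ satisfy
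\begin{equation}\label{eq:S}
  S(s,s)=\mathrm{id},\qquad S(t,s)=S(t,u)S(u,s)\quad(s\le u\le t),\qquad \lim_{u\downarrow t_k}S(u,t_k)=\D_k.
\end{equation}

The next fact is well known. We prove it by a continuation argument, as in \cite{Dieci:94}, applied to the determinant, as is customary for Wishart processes \cite{Bru:91}.

\begin{proposition}\label{prop:pos}
The maps $S(t,s)$, and hence the maps $S(t,s)^*$, are positive.
\end{proposition}
\begin{proof}
The maps $\D_k$ are positive, so it suffices to consider the flow. By continuity we may assume that $X(s)\succ0$. As long as $X(t)\succ0$,
\[
  \frac{\mathrm{d}}{\mathrm{d}t}\log\det X=\langle X^{-1},\C_t(X)\rangle\ge2\tr A_0(t)+n\mu(t).
\]
The right-hand side is bounded. Hence $\det X$ cannot reach zero in finite time, and $X$ remains positive definite.
\end{proof}

\begin{definition}\label{def:stab}
Let $\kappa(t,s)$ be the number of impulse times in $[s,t)$. The system \eqref{eq:sys} is \textbf{globally uniformly exponentially stable with hybrid rate $(\alpha,\rho)$} if, for some $\beta\ge1$,
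\begin{equation}\label{eq:stab}
  \tr\big(S(t,s)X\big)\le\beta e^{-\alpha(t-s)}\rho^{\kappa(t,s)}\tr X\qquad\text{for all }t\ge s\ge0\text{ and }X\succeq0.
\end{equation}
\end{definition}

On the cone, the trace is the nuclear norm. Using another norm, or counting the impulses in $[s,t]$ as in \cite{Briat:21}, only changes $\beta$.

\subsection{Main stability result}

The equivalence below is Theorem 5.2 of \cite{Briat:21}.\footnote{The stars on $\C_t$ and $\D_k$ are missing from the statement printed in \cite{Briat:21}, but are present in its proof. They are necessary. Take $n=3$, $N=0$, $\C_t=0$, $t_k=k$ and $J_0(k)=2e_{k+1}e_k^\T$, with indices modulo $3$. This system is unstable. The conditions without stars are those of the system with transposed coefficients, whose solutions vanish after two impulses.}

\begin{theorem}\label{th:main}
Under the above assumptions, the three properties below are equivalent.
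\begin{enumerate}[(a)]
\item The system \eqref{eq:sys} is globally uniformly exponentially stable with hybrid rate $(\alpha,\rho)$ for some $\alpha>0$ and $\rho\in(0,1)$.
\item There are a piecewise differentiable function $P$, a piecewise continuous function $Q$ and a sequence $R$, all three $\sm^n$-valued, bounded and coercive, such that, for $t\ge0$ and all $k$,
\begin{equation}\label{eq:LE}
  \dot P(t)+\C_t^*(P(t))=-Q(t),\qquad \D_k^*(P(t_k^+))-P(t_k)=-R(k).
\end{equation}
\item There are a piecewise differentiable $\sm^n$-valued function $P$ and constants $\alpha_1,\ldots,\alpha_4>0$ such that, for $t\ge0$ and all $k$,
\begin{equation}\label{eq:LI}
  \alpha_1I\preceq P(t)\preceq\alpha_2I,\qquad \dot P(t)+\C_t^*(P(t))\preceq-\alpha_3I,\qquad \D_k^*(P(t_k^+))-P(t_k)\preceq-\alpha_4I.
\end{equation}
\end{enumerate}
When they hold, $Q$ and $R$ may be prescribed arbitrarily within the classes described in (b).
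\end{theorem}

\begin{proof}
Statement (b) implies (c) because $Q$ and $R$ are coercive.

\medskip
\noindent\textbf{Proof that (c) implies (a).} We may assume that $\alpha_4<\alpha_2$. Put $\alpha:=\alpha_3/\alpha_2$ and $\rho:=1-\alpha_4/\alpha_2$. Let $X$ be a solution with $X(s)\succeq0$, and let $V:=\langle P,X\rangle$. By Proposition \ref{prop:pos}, $X(t)\succeq0$ for $t\ge s$. Hence $\alpha_1\tr X\le V\le\alpha_2\tr X$ and
\[
  \dot V=\langle\dot P+\C_t^*(P),X\rangle\le-\alpha V,\qquad
  V(t_k^+)=\langle\D_k^*(P(t_k^+)),X(t_k)\rangle\le\rho V(t_k).
\]
Thus $e^{\alpha t}\rho^{-\kappa(t,s)}V(t)$ is nonincreasing, which gives \eqref{eq:stab} with $\beta=\alpha_2/\alpha_1$.

\medskip
\noindent\textbf{Proof that (a) implies (b).} Take any $Q$ and $R$ of the kind described in (b). Since $\C_t^*(I)$ and $\D_k^*(I)$ are bounded, there are $\eps,c>0$ such that all the matrices
\[
  \tilde Q(t):=Q(t)+\eps\,\C_t^*(I),\qquad \tilde R(k):=R(k)+\eps\big(\D_k^*(I)-I\big)
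\]
lie between $0$ and $cI$. By linearity, $P=\eps I+W$ solves \eqref{eq:LE} if $W$ solves \eqref{eq:LE} with $(\tilde Q,\tilde R)$ in place of $(Q,R)$. So it is enough to find such a $W$ that is bounded and positive \emph{semi}definite. Define
\begin{equation}\label{eq:W}
  W(t):=\int_t^\infty S(s,t)^*\tilde Q(s)\ds+\sum_{t_k\ge t}S(t_k,t)^*\tilde R(k).
\end{equation}
The bound \eqref{eq:stab} says that $S(s,t)^*I\preceq\beta e^{-\alpha(s-t)}\rho^{\kappa(s,t)}I$ for $s\ge t$. The maps $S(s,t)^*$ preserve the order, and $\kappa(t_k,t)$ takes the successive values $0,1,2,\ldots$ in the sum. Therefore \eqref{eq:W} converges and
\begin{equation}\label{eq:Wbound}
  0\preceq W(t)\preceq c\beta\left(\frac1\alpha+\frac1{1-\rho}\right)I.
\end{equation}
To check the equations, split \eqref{eq:W} at a time $u\ge t$ and use \eqref{eq:S}:
\begin{equation}\label{eq:split}
  W(t)=S(u,t)^*W(u)+\int_t^uS(s,t)^*\tilde Q(s)\ds+\sum_{t\le t_k<u}S(t_k,t)^*\tilde R(k).
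\end{equation}
When $[t,u)$ contains no impulse time, this is the variation of constants formula for $\dot W+\C_t^*(W)=-\tilde Q$ with terminal value $W(u)$. Hence $W$ solves this linear equation on each flow interval, right endpoint included, and is in particular piecewise differentiable. Taking $t=t_k$ and letting $u\downarrow t_k$ in \eqref{eq:split} gives $W(t_k)=\D_k^*(W(t_k^+))+\tilde R(k)$, which is the jump equation.
\end{proof}

The proof never differentiates $Q$, and its lower bound is explicit. If $\C_t^*(I)\succeq-\ell I$ with $\ell>0$, $Q\succeq qI$ and $R\succeq rI$, then one can take $\eps=\min\{q/\ell,r\}$, whatever the impulse times and the decay rates.

\subsection{Relaxed stability results}\label{sec:relaxed}

The decomposition \eqref{eq:shift} also applies when only one of the two Lyapunov inequalities is strict. The hypotheses below follow, by taking traces, from those of \cite[Theorems 5.3 and 5.4]{Briat:21}, which are respectively $\D_k(X)\preceq X$ and $\C_t(X)\preceq0$ for all $X\succeq0$.

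\begin{theorem}[Persistent flowing and persistent jumping]\label{th:relaxed}\leavevmode
\begin{enumerate}[(a)]
\item Suppose that $\D_k^*(I)\preceq I$ for all $k$. Then \eqref{eq:stab} holds with $\rho=1$ and some $\alpha>0$, $\beta\ge1$ if and only if \eqref{eq:LI} has a piecewise differentiable solution with $\alpha_1,\alpha_2,\alpha_3>0$ and $\alpha_4=0$.
\item Suppose that $\C_t^*(I)\preceq0$ for all $t$. Then \eqref{eq:stab} holds with $\alpha=0$ and some $\rho\in(0,1)$, $\beta\ge1$ if and only if \eqref{eq:LI} has a piecewise differentiable solution with $\alpha_1,\alpha_2,\alpha_4>0$ and $\alpha_3=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The sufficiency calculation in Theorem \ref{th:main} remains valid when $\alpha_3$ or $\alpha_4$ is zero. For necessity, define $W$ by \eqref{eq:W} with $(\tilde Q,\tilde R)=(I,0)$ in case (a) and $(\tilde Q,\tilde R)=(0,I)$ in case (b). Then $0\preceq W\preceq\beta\alpha^{-1}I$ or $0\preceq W\preceq\beta(1-\rho)^{-1}I$, respectively. By \eqref{eq:split}, $P=\eps I+W$ satisfies
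\[
  \dot P+\C_t^*(P)=-\tilde Q+\eps\,\C_t^*(I),\qquad \D_k^*(P(t_k^+))-P(t_k)=-\tilde R+\eps\big(\D_k^*(I)-I\big).
\]
In each case one right-hand side is negative semidefinite by hypothesis, and the other is $\preceq-I/2$ for small $\eps>0$.
\end{proof}

The two theorems just cited also list versions in which the non-strict inequality is an equality. Those versions are not necessary for stability. Indeed, the scalar system with $\C_t(X)=-X$, $\D_k=0$ and $t_k=k^2$ meets the hypotheses and the stability requirements of both theorems. Yet $\D_k^*(P(t_k^+))=P(t_k)$ forces $P(t_k)=0$, while $\dot P+\C_t^*(P)=0$ forces $P(t_{k+1})=e^{2k+1}P(t_k^+)$. Neither is possible for a bounded coercive $P$.

\subsection{Applications}\label{sec:app}

\subsubsection{Integral and non-coercive criteria}

The impulsive Datko lemma is proved in \cite[Lemma 3.4]{BFP:26} by passing successively through boundedness, polynomial decay, geometric decay and an interpolation; see \cite[Theorem 3.1]{Briat:26} for a proof based on hybrid time. For the system \eqref{eq:sys}, it is already contained in the proof of Theorem \ref{th:main}.

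\begin{corollary}\label{cor:datko}
Each of the following conditions is equivalent to the properties in Theorem \ref{th:main}.
\begin{enumerate}[(i)]
\item There is $b>0$ such that, for all $t\ge0$ and $X\succeq0$,
\[
  \int_t^\infty\tr\big(S(s,t)X\big)\ds+\sum_{t_k\ge t}\tr\big(S(t_k,t)X\big)\le b\tr X.
\]
\item The inequalities \eqref{eq:LI} have a piecewise differentiable solution with $\alpha_1=0$ and $\alpha_2,\alpha_3,\alpha_4>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Statement (a) gives (i) with $b=\beta/\alpha+\beta/(1-\rho)$. Conversely, (i) shows that \eqref{eq:W} converges with $0\preceq W\preceq cbI$. Convergence and boundedness of $W$ were the only uses of (a) in the proof of (b), so (i) implies (b). Finally, (c) implies (ii), and if $P$ satisfies (ii), then $P+\eps I$ satisfies (c) for small $\eps>0$.
\end{proof}

\subsubsection{Continuous-time and discrete-time systems}

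Without impulses, Theorem \ref{th:main} reduces to the continuous-time result \cite[Theorem 3.3]{Briat:21}. For continuous $Q$, the Lyapunov equation then holds at every point where the coefficients are continuous. Restricting time to the integers and deleting all flow terms from the proof gives the discrete-time result \cite[Theorem 4.3]{Briat:21}. Nothing is gained in this last case, where the lower bound is immediate in any event.

\section{Concluding statements and future works}

After the change of unknown $P=\eps I+W$, the converse Lyapunov theorem for \eqref{eq:sys} needs only the invariance of the cone, one upper bound and the variation of constants formula. The argument relies on the boundedness of $\C_t^*(I)$ and $\D_k^*(I)$, which the hypotheses of \cite{Briat:21} guarantee. It therefore does not replace the results of \cite{BFP:26,Briat:26} for unbounded generators. A natural question is whether the same substitution shortens the construction of coercive storage functions for impulsive systems with inputs.

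\end{document}
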